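# Covariance Function Estimation with Data-Driven Sampling Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rates of convergence for functional data are usually derived with the number of observations on each curve unrelated to the curve. This paper asks what can be gained by letting the data decide which curves to measure further. For Gaussian and elliptical curves with Sobolev sample paths, we determine the minimax rate of covariance function estimation over all sequential designs. With $n$ Gaussian curves of smoothness $\alpha$ and $nm$ observations in total, the rate is $(nm\log n)^{-2\alpha/(2\alpha+1)}+n^{-1}$. Under sparse sampling, the covariance function is therefore strictly easier to estimate than the mean function. Heavy tails give polynomial gains. For Student processes with $4<\nu<4\alpha$ degrees of freedom, a bounded average number of observations per curve yields the parametric rate. The optimal rates are attained by a three-round design that does not require the tail distribution to be known.

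**Key words:** Covariance function, elliptical process, functional data analysis, minimax rate, outcome-dependent sampling, phase transition, sequential design.

## 1 Introduction

Most methods for functional data start from an estimate of the covariance function. When measurements are costly, the quality of this estimate may depend on how they are divided among the curves.

Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $[0,1]$ with mean function $\mu_0$ and covariance function $C_0$. The data are
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n, \tag{1}$$
where $\sum_i m_i\le N:=nm$ and $m\ge1$. The sample paths lie in the Sobolev space $\mathcal W=\mathcal W_2^\alpha([0,1])$ with $\alpha>1/2$. We write $p=2\alpha/(2\alpha+1)$ throughout.

For $m_i\equiv m$ and random locations, Cai and Yuan (2010) obtained the rate $(N/\log n)^{-p}+n^{-1}$ in integrated squared error, together with the lower bound $N^{-p}+n^{-1}$. The latter is also the optimal rate for the mean function (Cai and Yuan, 2011). Recent work has removed the logarithm in related settings: see Gupta and Sriperumbudur (2026) for growing $m$, and Chang and Hu (2026) for bounded $m$. Unequal frequencies are treated by Zhang and Wang (2016) and Gupta and Sriperumbudur (2026). In all of this work the $m_i$ are unrelated to the curves.

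Cai and Yuan (2010, Section 6) remark that equal frequencies are only a convenience, and that the $m_i$ may be random provided their variance is bounded. This suggests a question that does not seem to have been studied. *What is the optimal rate if the variance is unrestricted and the $m_i$ are chosen from the data?* One might expect no change, since sequential sampling does not improve the rate for smooth regression functions (Castro, Willett and Nowak, 2005).

The rate does change. For elliptical curves under a mild tail condition, we show that the minimax risk over all sequential designs and estimators is of order
$$\{N\Lambda(n)\}^{-p}+n^{-1}, \tag{2}$$
where $\Lambda(n)\to\infty$ is an explicit function of the upper quantiles of a standardized score. For Gaussian curves $\Lambda(n)\asymp\log n$. Thus the factor $(\log n)^p$, which Cai and Yuan allowed as a possible extra cost of the covariance function over the mean, becomes exactly its advantage. For heavier tails the advantage is polynomial, and the phase transition between sparse and dense sampling can disappear. No gain is possible when the $m_i$ have common mean $m$ and bounded variance.

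The gain comes from following up extreme curves, which is an old idea. It underlies selective genotyping (Lander and Botstein, 1989) and outcome-dependent sampling in parametric longitudinal models (Schildcrout, Garbett and Heagerty, 2013). The closest rate results concern linear regression with freely observed covariates. Riquelme, Johari and Zhang (2017) gain a factor of about $1+2\log(n/k)/d$ by labeling $k$ large vectors among $n$ Gaussian vectors in $\mathbb R^d$. Wang, Yang and Stufken (2019) select the extremes of each covariate in turn and obtain gains that depend on the tails. For functional data, Ji and Müller (2017) study the different problem of choosing measurement times for prediction.

In our problem the dimension is infinite, and screening is noisy and charged to the budget. Moreover, an extreme curve carries its own random component, which repeated measurement cannot remove. The optimal design consequently uses a few very extreme curves for the finest scales and many moderately extreme curves for the coarse scales. The function $\Lambda$ records the best such division.

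Section 2 describes the design and the estimator, and Section 3 gives matching upper and lower bounds. Section 4 discusses their scope. Proofs are in Section 5, with two technical lemmas deferred to the Appendix.

## 2 Methodology

We first reduce the problem to a family of regressions on scalar probes, and then give a design for each regression. The $L_2$ norm is written $\|\cdot\|$. The letter $c$ denotes positive constants that depend only on $\alpha$ and on the quantities $M_0,\sigma_0,\kappa$ below, all of which are taken as known.

### 2.1 Sequential designs and elliptical curves

A *sequential design* takes at most $N$ observations of the form (1), one at a time. The curve and location of each observation are measurable functions of the earlier observations and of an independent randomization. Each observation has a fresh $\mathcal N(0,\sigma_0^2)$ error, with $\sigma_0>0$.

Let $F$ be the law of a random variable $R>0$ with $\mathbb ER^2=1$. Denote by $\mathcal P_F$ the collection of laws of
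$$X=\mu_0+RZ,\qquad \mathbb E\|X\|_{\mathcal W}^2\le M_0, \tag{3}$$
where $Z$ is a centered Gaussian element of $\mathcal W$ independent of $R$. This is the usual model for elliptical functional data (Boente, Salibián Barrera and Tyler, 2014), and $R\equiv1$ gives Gaussian processes. Nothing is assumed about the rank or the eigenvalue spacings of $C_0$.

Every nondegenerate standardized linear functional of $X$ has the law of $\xi=RG$, where $G\sim\mathcal N(0,1)$ is independent of $R$. Put $S(t)=P(|\xi|>t)$. Our tail condition is
$$\mathbb ER^4\le\kappa,\qquad S(\lambda t)\le\kappa\lambda^{-4}S(t)\quad\text{for all }\lambda,t\ge1. \tag{4}$$
It holds for Gaussian and Laplace scores, and for Student scores with more than four degrees of freedom. For $x>0$, define
$$Q(x)=\inf\{t\ge1:S(t)\le1/x\},\qquad \Lambda(x)=\Big(\sum_{u\ge0}\frac{2^{-u/2}}{Q(4^{-\alpha u}x)}\Big)^{-2}. \tag{5}$$
Both functions are nondecreasing, and $Q(n/j)$ is the typical size of the $j$th largest of $n$ scores. Applying (4) at $t=Q(x)$ gives
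$$Q(\lambda x)\le(\kappa\lambda)^{1/4}Q(x),\qquad \Lambda(\lambda x)\le(\kappa\lambda)^{1/2}\Lambda(x),\qquad\lambda\ge1. \tag{6}$$

To remove the mean we work with the *centered curves* $(X_{2i-1}-X_{2i})/\sqrt2$. Each is distributed as $\tilde X=\tilde RZ$ with $\tilde R^2=(R_1^2+R_2^2)/2$, and has covariance function $C_0$. A noisy value of a centered curve costs two observations.

### 2.2 Covariance function and local probes

Fix an integer $r>\alpha$. For $a\ge0$, let $\mathcal H_a$ consist of the functions that are polynomials of degree less than $r$ on each of the $2^a$ dyadic cells of $[0,1]$. Rescaled Legendre polynomials give an orthonormal basis $\{e_{al}:1\le l\le r2^a\}$ of $\mathcal H_a$, each member supported on one cell.

Let $P_a$ be the orthogonal projection onto $\mathcal H_a$. Let $I_af\in\mathcal H_a$ interpolate $f$ at $r$ equally spaced interior points of each cell, and set $I_{-1}=0$.

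**Lemma 1** *For $f\in\mathcal W$, we have $\sum_{a\ge-1}4^{\alpha a}\|f-I_af\|^2\le c\|f\|_{\mathcal W}^2$.*

Consequently, for a known constant $M_1$,
$$d_a:=\mathbb E\|\tilde X-I_{a-1}\tilde X\|^2+\mathbb E\|\tilde X-I_a\tilde X\|^2\quad\text{satisfies}\quad\sum_{a\ge0}4^{\alpha a}d_a\le M_1. \tag{7}$$
For $b\ge0$, define the probes and residual curves
$$x_{bl}=\gamma2^{b/2}\langle I_b\tilde X-I_{b-1}\tilde X,e_{bl}\rangle,\qquad V_b=\tilde X-\tfrac12(I_{b-1}\tilde X+I_b\tilde X). \tag{8}$$

A probe is a combination of at most $2r$ values of $\tilde X$, with coefficients bounded by $c\gamma$. Since $\mathcal W$ embeds in the continuous functions, we can fix $\gamma>0$ so small that $q_{bl}:=\mathbb Ex_{bl}^2\le1$ and a probe computed from noisy values has error variance at most one. Adding artificial Gaussian noise makes this variance exactly one.

**Lemma 2** *With $v_{bl}=\mathbb E(x_{bl}V_b)$ and $f\otimes g(s,t)=f(s)g(t)$,*
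$$C_0=\gamma^{-1}\sum_{b\ge0}2^{-b/2}\sum_l\,(e_{bl}\otimes v_{bl}+v_{bl}\otimes e_{bl})\quad\text{in }L_2([0,1]^2). \tag{9}$$

Two kinds of measurement will be used to estimate $v_{bl}$.

A *reading of order $k$* is the sum of $k$ noisy evaluations of the probe on one curve, divided by $\sqrt k$. It costs $O(k)$ observations and equals $W=\sqrt k\,x_{bl}+\eta$, where $\eta\sim\mathcal N(0,1)$ is independent of the curve.

A *sweep at level $a\ge b$* costs $O(2^a)$ observations. It forms interpolants $\hat I_a,\hat I_b,\hat I_{b-1}$ of the curve from separate noisy values. It also takes one noisy value $Y_J$ at a uniform point $T_J$ of each cell $J$ of level $a$. Write $\Pi_b=P_b$, and $\Pi_a=P_a-P_{a-1}$ for $a>b$. The sweep returns
$$\Pi_a\Big[\hat I_a+2^{-a}\sum_J\{Y_J-\hat I_a(T_J)\}\sum_{l'}e_{al'}(T_J)e_{al'}-\tfrac12(\hat I_{b-1}+\hat I_b)\Big]. \tag{10}$$
This is the classical stratified estimate with a control variate, and it is unbiased for $\Pi_aV_b$.

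### 2.3 Sampling design and covariance function estimate

For a small constant $\epsilon_0\in(0,1)$, put
$$\delta=\frac{2\alpha-1}4,\qquad n_b=\epsilon_0n2^{-(1+\delta)b},\qquad N_b=mn_b,\qquad\tau_b=M_14^{-\alpha b}.$$
Each pair $(b,l)$ receives its own centered curves, and the three rounds below run in parallel over the pairs. To *stop* means to return $\hat v_{bl}=0$. If $n_b<1$, stop without sampling.

**Round 1 (calibration).** Let $H=\lfloor\log_2n_b\rfloor$. For each $h=0,\dots,H$, take readings of order $2^h$ on $16(H-h+1)$ groups of $\lceil192\kappa\rceil$ fresh curves. Let $\hat y_h$ be a median of the group means of $W^2-1$. Set $k=2^h$ for the smallest $h$ with $\hat y_h\ge2$, and stop if there is none.

**Round 2 (screening).** Let $L=\lfloor n_b/\max(k,2^b)\rfloor$, and stop if $L<2$. Take two readings $W_i,W_i'$ of order $k$ on each of $L$ fresh curves. Relabel the curves so that $|W_1|\ge\dots\ge|W_L|$. Let $\hat y$ be the point of $[1,6]$ closest to $L^{-1}\sum_iW_i^2-1$.

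Put $j_u=\lceil4^{\alpha u}\rceil$, and let $U$ be the largest integer with $j_U\le L/2$. Set $t_u=|W_{j_u}|$ for $0\le u\le U$, and stop if $t_U<1/2$. Otherwise define
$$\Gamma=\sum_{u=0}^U\frac{2^{-u/2}}{t_u},\qquad\omega_u=\frac{2^{-u/2}}{t_u\Gamma}.$$
Let $A$ be the largest integer with $A\le b+U$ and $2^{(2\alpha+1)A}\le N_b/\Gamma^2$.

**Round 3 (follow-up).** For each $a$ with $b\le a\le A$, put $u=A-a$. Give each of the first $j_u$ curves $\ell_a=\lceil N_b\omega_u/(2^aj_u)\rceil$ sweeps at level $a$, and let $\hat V_{ia}$ be their average on curve $i$. With $c_*=(1+6\kappa)^{-3/2}$, set
$$\hat\beta_a=\frac{j_u^{-1}\sum_{i\le j_u}\hat V_{ia}/W_i}{\max\{c_*,\ j_u^{-1}\sum_{i\le j_u}W_i'/W_i\}},\qquad\hat\beta=\sum_{a=b}^A\hat\beta_a, \tag{11}$$
where an empty sum is zero. Let $\hat v_{bl}$ be the projection of $k^{-1/2}\hat y\hat\beta$ onto the centered $L_2$ ball of radius $(6\tau_b/k)^{1/2}$.

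The estimate $\hat C$ is obtained by substituting $\hat v_{bl}$ for $v_{bl}$ in (9).

**Remark 1** The design depends on $F$ only through $\kappa$. The observed order statistics $t_u$ take the place of the quantiles in (5).

## 3 Rates of Convergence

We begin with the performance of the procedure.

**Theorem 3** *For a sufficiently small $\epsilon_0$, the design of Section 2.3 always uses at most $n$ curves and $N$ observations. For all $n,m\ge1$ and every $F$ satisfying (4),*
$$\sup_{\mathcal P_F}\mathbb E\|\hat C-C_0\|^2\le c\big[\{N\Lambda(n)\}^{-p}+n^{-1}\big].$$

Neither knowledge of $F$ nor further rounds can improve this bound.

**Theorem 4** *For every $F$, every sequential design and every estimate $\tilde C$,*
$$\sup_{\mathcal P_F}\mathbb E\|\tilde C-C_0\|^2\ge c\big[\{N\Lambda(n)\}^{-p}+n^{-1}\big].$$

Comparing the sum in (5) with an integral shows that the parametric rate is attainable if and only if
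$$m\gtrsim m_n^*:=\frac{n^{1/(2\alpha)}}{\Lambda(n)}\asymp\Big(\int_0^n\frac{x^{1/(4\alpha)-1}}{Q(x)}\,dx\Big)^2. \tag{12}$$
In particular, bounded $m$ suffices exactly when this integral converges at infinity.

For Gaussian, Laplace and Student scores, $Q(x)$ grows like $(\log x)^{1/2}$, $\log x$ and $x^{1/\nu}$ respectively. This gives Table 1.

| Scores | $\Lambda(n)$ | Rate for bounded $m$ | Threshold $m_n^*$ |
|---|---|---|---|
| Gaussian | $\log n$ | $(n\log n)^{-p}$ | $n^{1/(2\alpha)}/\log n$ |
| Laplace | $\log^2n$ | $(n\log^2n)^{-p}$ | $n^{1/(2\alpha)}/\log^2n$ |
| $t_\nu$, $\nu>4\alpha$ | $n^{2/\nu}$ | $n^{-p(1+2/\nu)}$ | $n^{1/(2\alpha)-2/\nu}$ |
| $t_\nu$, $\nu=4\alpha$ | $n^{1/(2\alpha)}/\log^2n$ | $(\log n)^{2p}/n$ | $\log^2n$ |
| $t_\nu$, $\nu<4\alpha$ | $n^{1/(2\alpha)}$ | $1/n$ | $1$ |

Table 1: Exact orders of the gain, the minimax risk and the sampling threshold. The Student rows assume $\nu>4$.

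The same rate governs the functional principal components. Let $\psi_k$ and $\hat\psi_k$ be the $k$th eigenfunctions of $C_0$ and of the positive part of $\hat C$.

**Corollary 5** *Assume (4). Uniformly over the laws in $\mathcal P_F$ whose first $k$ eigenvalue gaps are at least $\Delta$,*
$$\mathbb E\min_\pm\|\hat\psi_k\pm\psi_k\|^2\le c\Delta^{-2}\big[\{N\Lambda(n)\}^{-p}+n^{-1}\big].$$
*For $k=1$ and any sufficiently small fixed $\Delta$, this rate is minimax over sequential designs and unit-norm estimates.*

For twice differentiable curves and bounded $m$, the classical rate for an eigenfunction is $n^{-4/5}$ (Hall, Müller and Wang, 2006). With the same total number of observations, it becomes $(n\log n)^{-4/5}$ for Gaussian curves and $1/n$ for Student curves with $4<\nu<8$.

The last theorem identifies what the improvement depends on.

**Theorem 6** *Assume (4). The following lower bounds hold for every estimate, even when the locations are chosen sequentially.*

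*(a) If the $m_i$ are fixed in advance, the maximal risk for $C_0$ over $\mathcal P_F$ is at least $cN^{-p}$. If $\sum_i\mathbb Em_i^2\le Dnm^2$ throughout $\mathcal P_F$ for some $D\ge1$, it is at least $c(N\sqrt D)^{-p}$.*

*(b) If $m_i\le Dm$ for all $i$, it is at least $c\{NQ(D)^2\}^{-p}$.*

*(c) Under any sequential design, the maximal risk for $\mu_0$ over $\mathcal P_F$ is at least $cN^{-p}$.*

*(d) Under any sequential design, the maximal risk for $C_0$ over the processes $X=\pm f$, with a fair sign and $\|f\|_{\mathcal W}^2\le M_0$, is at least $cN^{-p}$.*

By (a), the gain requires data-dependent frequencies, and the bounded variance condition of Cai and Yuan (2010) rules it out. Part (c) is the familiar bound for active regression, included for comparison. Since $\Lambda(n)\to\infty$, it shows that the covariance function is strictly easier than the mean whenever $m=o(n^{1/(2\alpha)})$. Part (d) shows that moment conditions alone do not produce a gain.

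## 4 Discussions

When sampling frequencies may respond to the data, the difficulty of covariance function estimation depends on the tails of the process as well as on its smoothness. Ellipticity is what makes extreme curves informative: the regression of a curve on a probe is the same in the tail as in the bulk. The procedure should not be expected to work when this fails.

The design also needs the ability to return to any location of a curve and obtain an independent measurement. This suits spectra, scanned objects and stored specimens better than follow-up in real time. We do not know whether (2) remains attainable when only the $m_i$ can be chosen and the locations must be independent and uniform.

Theorem 6(b) shows that the full gain requires some curves to be measured very often. For Gaussian curves, a cap of $Dm$ observations per curve limits the gain factor to order $\log(e+D)$. Our constants were chosen for ease of proof, and we have not examined finite-sample performance.

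## 5 Proofs

Lemmas 1 and 8 are proved in the Appendix.

### 5.1 Proof of Lemma 2

Let $f_b=\tilde X-I_{b-1}\tilde X$. Then $V_b=(f_b+f_{b+1})/2$ and $f_b-f_{b+1}=\gamma^{-1}2^{-b/2}\sum_lx_{bl}e_{bl}$. Moreover,
$$f_b\otimes f_b-f_{b+1}\otimes f_{b+1}=(f_b-f_{b+1})\otimes V_b+V_b\otimes(f_b-f_{b+1}).$$
Take expectations and sum over $b$. The left side telescopes to $C_0$, because $f_0=\tilde X$ and $\|\mathbb E(f_b\otimes f_b)\|\le d_b\to0$. ∎

### 5.2 Proof of Theorem 3

We first record the properties of sweeps and readings.

**Lemma 7** *Given $\tilde X$, the output (10) has mean $\Pi_aV_b$ and mean squared error at most $c(1+\|\tilde X-I_a\tilde X\|^2)$.*

*Proof.* Given $\tilde X$ and $\hat I_a$, the middle term in (10) has mean $P_a\tilde X-\hat I_a$. Its summands are independent, and $\sum_{l'}e_{al'}(t)^2\le c2^a$. Its variance is therefore at most
$$c2^{-a}\sum_J\mathbb E\big[\{Y_J-\hat I_a(T_J)\}^2\mid\tilde X,\hat I_a\big]=c\big(\sigma_0^2+\|\tilde X-\hat I_a\|^2\big).$$
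Each noisy interpolant is unbiased for the exact one, with mean squared error at most $c$. Finally, $\Pi_a$ is a contraction and $\Pi_aP_a=\Pi_a$. ∎

**Lemma 8** *Let $1\le y\le6$, $z=\sqrt y\,\tilde RG$ and $W=z+\eta$, where $\tilde R,G,\eta$ are independent and $G,\eta$ are standard normal. Under (4):*

*(i) $\mathbb E(z\mid W)/W\ge c_*$.*

*(ii) $\mathbb E(1+\tilde R^2+z^2\mid W)\le cW^2$ when $|W|\ge1/2$.*

*(iii) The $j$th largest value $t$ among $L$ independent copies of $|W|$ satisfies $\mathbb E\max(t,1/2)^{-2}\le c\,Q(L/j)^{-2}$.*

The main step concerns a single pair $(b,l)$. We drop the subscripts from $x_{bl},q_{bl},v_{bl},V_b$ and $\tau_b$.

**Lemma 9** *The procedure for $(b,l)$ uses at most $cn_b$ curves and $cN_b$ observations, and*
$$\mathbb E\|\hat v-v\|^2\le c\,\frac{\tau(1+2^bq)}{n_b}+c\,q\big\{N_b\Lambda\big(n_b\min(q,2^{-b})\big)\big\}^{-p}. \tag{13}$$
*The last term is read as zero if $q=0$.*

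*Proof.* By (7) and (8), $\mathbb E\|V\|^2\le d_b\le\tau$, so $\|v\|^2\le q\tau$. This settles the case $n_b<1$, and we assume $n_b\ge1$ from now on. For $a>b$ we have $\Pi_aV=\Pi_a(\tilde X-I_{a-1}\tilde X)$. Hence $\mathbb E\|\Pi_aV\|^2\le d_a$ for all $a\ge b$.

*Cost.* Round 1 uses $O((H+1)^2)$ curves and $O(\sum_h(H-h+1)2^h)$ observations, and both are $O(n_b)$. Round 2 uses $O(L)$ curves and $O(Lk)=O(n_b)$ observations. In Round 3,
$$j_{A-a}\le2\cdot4^{\alpha(b+U-a)}\le L4^{-\alpha(a-b)}.$$
Since $2\alpha>1$, it follows that $\sum_a2^aj_{A-a}\ell_a\le N_b+cL2^b\le cN_b$.

*Calibration.* We use the median-of-means argument of Nemirovsky and Yudin (1983). Put $y_h=2^hq$. A reading of order $2^h$ has $\mathbb EW^2=1+y_h$ and $\mathbb EW^4\le3\kappa(1+y_h)^2$. By Chebyshev's inequality, a group mean misses $y_h$ by more than $(1+y_h)/4$ with probability at most $1/4$. Hoeffding's inequality then gives
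$$P\{|\hat y_h-y_h|>(1+y_h)/4\}\le e^{-2(H-h+1)}\le(2^h/n_b)^2. \tag{14}$$
Outside the event in (14), $y_h<1$ implies $\hat y_h<2$, and $y_h\ge3$ implies $\hat y_h\ge2$.

If $k=2^h$ with $y_h<1$, the loss is at most $12\tau/k+2q\tau\le14\tau2^{-h}$. By (14), these outcomes together contribute at most $c\tau/n_b$ to the risk.

If $k$ is undefined or $kq>6$, the loss is at most $4q\tau$. When $y_H<3$, this is at most $24\tau/n_b$. When $y_H\ge3$, let $h$ be the first index with $y_h\ge3$. Then $y_h<6$ because $q\le1$, so the outcome forces $\hat y_h<2$. This has probability at most $2^h/n_b\le6/(qn_b)$, and the contribution is again at most $c\tau/n_b$.

For the rest of the proof, condition on an outcome of Round 1 with $y:=kq\in[1,6]$.

*Screening.* We now have
$$L+1\ge n_b\min(q,2^{-b})/6. \tag{15}$$
Thus any contribution of order $q\tau/(L+1)$ is covered by the first term of (13). This includes the loss from stopping when $L<2$.

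Let $L\ge2$. Given $\tilde R$, a reading is centered normal with variance at least one, so $P(|W|\ge1/2)>0.6$. The event $t_U<1/2$ requires fewer than $L/2$ of the $|W_i|$ to reach $1/2$. By Chebyshev's inequality it has probability at most $c/L$, so it is covered as well.

Put $z=\sqrt k\,x$ and $\beta=\mathbb E(zV)/y$. Then $v=k^{-1/2}y\beta$, $\|\beta\|^2\le\tau$ and $\|\Pi_a\beta\|^2\le d_a$. The ball used in Round 3 contains $v$, and $1/k\le q$. Therefore, on $\{t_U\ge1/2\}$,
$$\|\hat v-v\|^2\le72q\|\hat\beta-\beta\|^2+2q\tau(\hat y-y)^2. \tag{16}$$
The last term is covered because $\mathbb E(\hat y-y)^2\le c/L$.

*Follow-up.* Write $x=\sqrt q\,\tilde RG$, where $G$ is the standardized probe of $Z$. Gaussian regression gives $Z=Gg+Z'$, with $g$ deterministic and $Z'$ centered and independent of $(\tilde R,G,\eta)$. Hence $\tilde X=zg/\sqrt y+\tilde RZ'$. For any bounded linear map $\mathcal L:\mathcal W\to L_2$, this decomposition and Lemma 8(ii) yield
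$$\mathbb E(V\mid W)=\mathbb E(z\mid W)\beta,\qquad\mathbb E(\|\mathcal L\tilde X\|^2\mid W)\le cW^2\,\mathbb E\|\mathcal L\tilde X\|^2\ \text{ if }|W|\ge\tfrac12. \tag{17}$$

Let $\mathbb E_W$ denote expectation given all the first readings $W_i$, on the event $t_U\ge1/2$. These readings determine the allocation in Round 3. Under this conditioning the curves remain independent, each with its conditional law given its own reading.

Fix $a$ and $u=A-a$. Let $\mathsf N$ be the numerator in (11), and put $\mathsf D=j_u^{-1}\sum_{i\le j_u}W_i'/W_i$. By Lemma 7, Lemma 8(i) and (17),
$$\bar{\mathsf D}:=\mathbb E_W\mathsf D\ge c_*,\qquad\mathbb E_W\mathsf N=\bar{\mathsf D}\,\Pi_a\beta.$$
Every selected curve has $|W_i|\ge t_u\ge1/2$. So Lemma 7, Lemma 8(ii) and (17) give
$$\mathbb E_W\|\mathsf N-\bar{\mathsf D}\Pi_a\beta\|^2\le\frac c{j_u}\Big(d_a+\frac1{\ell_at_u^2}\Big),\qquad\mathbb E_W(\mathsf D-\bar{\mathsf D})^2\le\frac c{j_u}.$$
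Since $|\max(c_*,\mathsf D)-\bar{\mathsf D}|\le|\mathsf D-\bar{\mathsf D}|$,
$$c_*\|\hat\beta_a-\Pi_a\beta\|\le\|\mathsf N-\bar{\mathsf D}\Pi_a\beta\|+|\mathsf D-\bar{\mathsf D}|\,\|\Pi_a\beta\|.$$
The choice of $\ell_a$ ensures that $(j_u\ell_at_u^2)^{-1}\le2^A\Gamma^2\omega_u/N_b$. Consequently,
$$\mathbb E_W\|\hat\beta_a-\Pi_a\beta\|^2\le c\big(4^{-\alpha(A-a)}d_a+2^A\Gamma^2\omega_u/N_b\big).$$

The projections $\Pi_a$, $a\ge b$, are mutually orthogonal and sum to the identity. Each omitted level $a>A$ contributes at most $d_a\le4^{-\alpha(A-a)}d_a$. Summing over $a$, and using (7) and the definition of $A$, we obtain
$$\mathbb E_W\|\hat\beta-\beta\|^2\le c4^{-\alpha A}\le c\big\{4^{-\alpha(b+U)}+(\Gamma^2/N_b)^p\big\}. \tag{18}$$
This also holds when $A<b$.

The first term in (18) is at most $c\tau/L$, because $j_{U+1}>L/2$. For the second, Minkowski's inequality, Lemma 8(iii) and $j_u\le2\cdot4^{\alpha u}$ give
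$$\mathbb E\big[\Gamma^2\mathbf 1\{t_U\ge1/2\}\big]\le c\Big(\sum_{u\le U}\frac{2^{-u/2}}{Q(L/j_u)}\Big)^2\le\frac c{\Lambda(L/2)}.$$
Jensen's inequality, together with (6), (15) and (16), now gives (13). ∎

We can now prove the theorem. Since $\sum_br2^bn_b\le c\epsilon_0n$, the budget is respected when $\epsilon_0$ is small.

Put $\mathcal E_b=2^{-b}\sum_l\mathbb E\|\hat v_{bl}-v_{bl}\|^2$. Lemma 2, the orthonormality of the $e_{bl}$ and Minkowski's inequality give
$$\big(\mathbb E\|\hat C-C_0\|^2\big)^{1/2}\le2\gamma^{-1}\sum_b\mathcal E_b^{1/2}.$$
By (7) and (8),
$$2^{-b}\sum_lq_{bl}=\gamma^2\,\mathbb E\|I_b\tilde X-I_{b-1}\tilde X\|^2\le c4^{-\alpha b}. \tag{19}$$
The first term of (13) therefore contributes at most $c4^{-\alpha b}/n_b\le c2^{-3\delta b}/n$ to $\mathcal E_b$.

By (6), the second term of (13) is at most
$$c\{N\Lambda(n)\}^{-p}\,(n/n_b)^{3p/2}\,\big(q^{1-p/2}+2^{bp/2}q\big).$$
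By (19) and concavity, the last factor has average over $l$ at most $c4^{-\alpha b(1-p/2)}$. Because $2\alpha=p(2\alpha+1)$, the resulting exponent of $2^b$ is
$$\tfrac32p(1+\delta)-2\alpha+\alpha p=-p\delta/2.$$
Hence $\mathcal E_b\le c2^{-p\delta b/2}\big[\{N\Lambda(n)\}^{-p}+n^{-1}\big]$, and summing over $b$ completes the proof. ∎

### 5.3 Proof of Theorem 4

We use compactly supported orthonormal wavelets of regularity greater than $\alpha$ (Daubechies, 1992, Chapters 6 and 9). For each level $a\ge a_0$, where $a_0$ depends only on $\alpha$, choose $2^{a-1}$ wavelets $\phi_{al}$ supported in $[0,1]$. They are orthonormal, integrate to zero, and satisfy
$$\sum_l\phi_{al}(t)^2\le c2^a,\qquad\Big\|\sum_{a,l}w_{al}\phi_{al}\Big\|_{\mathcal W}^2\le c\sum_{a,l}4^{\alpha a}w_{al}^2.$$

Let $\mathcal A$ be a finite set of such levels, and let $\rho_a,s_a>0$. For a sign array $\theta=(\theta_{al})$, define
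$$X=\xi(\gamma_0+g_\theta)+R\sum_{a\in\mathcal A}\sum_ls_a\zeta_{al}\phi_{al},\qquad g_\theta=\sum_{a\in\mathcal A}\sum_l\rho_a\theta_{al}\phi_{al}. \tag{20}$$
Here $\xi=RG$, and the $\zeta_{al}$ are standard normal and independent of one another and of $(R,G)$. For small constants $\gamma_0>0$ and $0<c_1\le\gamma_0^2/2$, these laws belong to $\mathcal P_F$ whenever
$$\sum_{a\in\mathcal A}2^{(2\alpha+1)a}(\rho_a^2+s_a^2)\le c_1. \tag{21}$$
Write $C_\theta$ for the covariance function of (20), and $\bar{\mathbb E}$ for expectation with $\theta$ uniformly distributed.

**Lemma 10** *For any thresholds $h_a\in[0,\infty]$, any sequential design and any $\tilde C$,*
$$\bar{\mathbb E}\|\tilde C-C_\theta\|^2\ge\frac{\gamma_0^2}4\sum_{a\in\mathcal A}2^a\rho_a^2(1-cK_a),$$
*where*
$$K_a=\frac{n\rho_a^2}{s_a^2}\,\mathbb E\big[G^2\mathbf 1\{|\xi|>h_a\}\big]+\rho_a^2\,\bar{\mathbb E}\sum_im_i\xi_i^2\mathbf 1\{|\xi_i|\le h_a\}.$$

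*Proof.* We use Assouad's method, as applied to adaptive measurements by Arias-Castro, Candès and Davenport (2013). Let $\mathrm{KL}_{al}(\theta)$ be the Kullback–Leibler divergence from the law of the data under $\theta$ to its law when $\theta_{al}$ is flipped. Let $\mathrm{TV}$ be the corresponding total variation distance.

We have $\langle C_\theta,1\otimes\phi_{al}\rangle=\gamma_0\rho_a\theta_{al}$. Averaged over the two signs, the mean squared error for this coefficient is at least $\gamma_0^2\rho_a^2(1-\mathrm{TV})$. Pinsker's inequality gives $1-\mathrm{TV}\ge\frac12(1-\mathrm{KL}_{al}/2)$. By Bessel's inequality, it suffices to show that $\bar{\mathbb E}\sum_l\mathrm{KL}_{al}\le c2^aK_a$.

Fix $(a,l)$. The divergence can only increase if we also reveal:

- the randomization, all $(R_i,G_i)$, and all $\zeta_{i,a'l'}$ with $(a',l')\ne(a,l)$;
- the variable $\zeta_{i,al}$ for each curve with $|\xi_i|\le h_a$;
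- the coefficient $\langle X_i,\phi_{al}\rangle=\xi_i\rho_a\theta_{al}+R_is_a\zeta_{i,al}$ for each curve with $|\xi_i|>h_a$.

The divergence carried by these variables is $2n\rho_a^2s_a^{-2}\,\mathbb E[G^2\mathbf 1\{|\xi|>h_a\}]$.

Given them, a curve with $|\xi_i|>h_a$ is the same function under both hypotheses. Every other curve changes by $\pm2\rho_a\xi_i\phi_{al}$. The sampling rule is the same function of the past under both hypotheses, so the chain rule adds
$$\frac{2\rho_a^2}{\sigma_0^2}\,\mathbb E_\theta\sum_i\xi_i^2\mathbf 1\{|\xi_i|\le h_a\}\sum_{j\le m_i}\phi_{al}(T_{ij})^2.$$
Summing over $l$ and averaging over $\theta$ proves the claim. ∎

Below, $\epsilon\in(0,1)$ is a sufficiently small constant. First take $\mathcal A=\{a_0\}$, $h_{a_0}=0$, $s_{a_0}^2=\epsilon$ and $\rho_{a_0}^2=\epsilon^2/n$. Then $K_{a_0}=\epsilon$, and Lemma 10 gives the lower bound $c/n$.

For the other term, write $\Lambda=\Lambda(n)$ and let $A$ be the largest integer with $2^{(2\alpha+1)A}\le N\Lambda$. For integers $a\le A$, put $Q_a=Q(4^{-\alpha(A-a)}n)$. Then
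$$\sum_{a\le A}\frac{2^{a/2}}{Q_a}=\Big(\frac{2^A}\Lambda\Big)^{1/2},\qquad\frac{2^A}{N\Lambda}\asymp(N\Lambda)^{-p}. \tag{22}$$
The terms with $a<a_0$ have a bounded sum. If they carry at least half of the total, then $(N\Lambda)^{-p}\le c/N\le c/n$ and we are done.

Otherwise, group the levels $a_0,\dots,A$ by the value of $\lfloor\log_2Q_a\rfloor$. Let $\mathcal A$ consist of the largest level of each group. Within a group, $Q_a$ varies by a factor of at most two, so
$$c\,(2^A/\Lambda)^{1/2}\le\Gamma_0:=\sum_{a\in\mathcal A}2^{a/2}/Q_a\le(2^A/\Lambda)^{1/2}.$$
The values $Q_a$, $a\in\mathcal A$, lie in distinct dyadic ranges. Hence
$$\sum_{a\in\mathcal A}x^2Q_a^{-2}\,\mathbf 1\{|x|\le2Q_a\}\le c\quad\text{for every real }x. \tag{23}$$

Now choose
$$\pi_a=\frac{2^{a/2}}{Q_a\Gamma_0},\qquad\rho_a^2=\frac{\epsilon^2}{N\pi_aQ_a^2},\qquad s_a^2=\frac{4^{\alpha(A-a)}\rho_a^2}\epsilon,\qquad h_a=2Q_a.$$
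Then $\sum_a\pi_a=1$ and $2^a\rho_a^2=\epsilon^2\pi_a\Gamma_0^2/N$. The left side of (21) is at most $2\epsilon4^{\alpha A}\Gamma_0^2/N\le2\epsilon$.

For all $x\ge0$ we have $\mathbb E[G^2\mathbf 1\{|G|>2x\}]\le cP(|G|>x)$. Conditioning on $R$ gives
$$n\,\mathbb E\big[G^2\mathbf 1\{|\xi|>2Q_a\}\big]\le cnS(Q_a)\le c4^{\alpha(A-a)}.$$
So the first term of $K_a$ is at most $c\epsilon$. By (23) and $\sum_im_i\le N$, the $\pi$-weighted sum of the second terms is at most $c\epsilon^2$.

Thus $\sum_a\pi_aK_a\le c\epsilon$. For small $\epsilon$, Lemma 10 bounds the risk below by $c\epsilon^2\Gamma_0^2/N$, which is of order $(N\Lambda)^{-p}$ by (22). ∎

### 5.4 Proof of Corollary 5

Taking the positive part does not increase the distance from $\hat C$ to $C_0$. The perturbation inequality of Bhatia, Davis and McIntosh (1983), in the form used by Cai and Yuan (2010, Section 7.4), then gives
$$\min_\pm\|\hat\psi_k\pm\psi_k\|\le8^{1/2}\Delta^{-1}\|\hat C-C_0\|.$$
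The upper bound follows from Theorem 3.

For the lower bound, use the family (20). Its covariance operators are conjugate under sign changes of the $\phi_{al}$, so their eigenvalues do not depend on $\theta$. The largest eigenvalue $\lambda_1$ is at least $\gamma_0^2$, and the next is at most $\max_as_a^2\le\gamma_0^2/2$. The leading eigenfunction is proportional to
$$\gamma_0+\sum_{a,l}\frac{\lambda_1}{\lambda_1-s_a^2}\,\rho_a\theta_{al}\phi_{al}.$$
The ratios lie in $[1,2]$, so by (21) this function has squared norm at most $2\gamma_0^2$.

It follows that $\langle\psi_1\otimes\psi_1,1\otimes\phi_{al}\rangle$ equals $\theta_{al}$ times a number that is free of $\theta$ and at least $\rho_a/(2\gamma_0)$. Section 5.3 therefore applies with $\psi_1\otimes\psi_1$ in place of $C_\theta$. It remains to note that $\|\tilde\psi\otimes\tilde\psi-\psi_1\otimes\psi_1\|\le2\min_\pm\|\tilde\psi\pm\psi_1\|$ when $\|\tilde\psi\|=1$. ∎

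### 5.5 Proof of Theorem 6

Suppose that $\bar{\mathbb E}\sum_im_i\xi_i^2\le BN$ for some $B\ge1$. Apply Lemma 10 with a single level $a\ge a_0$ such that $2^a\asymp(BN)^{1/(2\alpha+1)}$. Take $h_a=\infty$ and $\rho_a^2=s_a^2=\epsilon/(BN)$. Then (21) holds and $K_a\le\epsilon$, so the risk is at least $c(BN)^{-p}$.

In (a), fixed frequencies allow $B=1$. Under the second-moment condition, the Cauchy–Schwarz inequality allows $B=(3\kappa D)^{1/2}$.

In (b), condition (4) gives $\mathbb E[\xi^2\mathbf 1\{|\xi|>t\}]\le(1+\kappa)t^2S(t)$ for $t\ge1$. Taking $t=Q(D)$,
$$\bar{\mathbb E}\sum_im_i\xi_i^2\le Nt^2+DN(1+\kappa)t^2S(t)\le(2+\kappa)NQ(D)^2.$$

For (c) and (d), use the same single-level family with $B=1$. Take $X=g_\theta$ in (c). In (d), take $X=\pm(\gamma_0+g_\theta)$ and reveal the signs. In both cases the chain rule gives $\sum_l\mathrm{KL}_{al}\le c2^a\rho_a^2N$. The argument of Lemma 10, applied to $\langle\mu_0,\phi_{al}\rangle$ and to $\langle C_0,1\otimes\phi_{al}\rangle$ respectively, yields $cN^{-p}$. ∎

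## Appendix

### A.1 Proof of Lemma 1

This is a standard approximation bound, proved here for completeness. The term $a=-1$ is immediate.

Extend $f$ to $\mathbb R$ with comparable Sobolev norm, and split its Fourier transform into dyadic annuli. This gives a uniformly convergent series $f=\sum_{j\ge0}f_j$. Writing $w_j=\|f_j\|_{L_2(\mathbb R)}$, we have
$$\sum_j4^{\alpha j}w_j^2\le c\|f\|_{\mathcal W}^2,\qquad\|f_j^{(s)}\|_{L_2(\mathbb R)}\le2^{js}w_j\quad(s=1,\dots,r).$$

For $j\le a$, Taylor's formula on each cell gives
$$\|f_j-I_af_j\|\le c2^{-ar}\|f_j^{(r)}\|\le c2^{(j-a)r}w_j.$$
For $j>a$, use $\sup_Jf_j^2\le2^a\int_Jf_j^2+2\int_J|f_jf_j'|$ on each cell $J$. This gives
$$\|I_af_j\|^2\le c2^{-a}\sum_J\sup_Jf_j^2\le c2^{j-a}w_j^2.$$
With $\epsilon=\min(r-\alpha,\alpha-1/2)>0$, we conclude that
$$2^{\alpha a}\|f-I_af\|\le c\sum_j2^{-\epsilon|j-a|}\,2^{\alpha j}w_j.$$
Young's convolution inequality completes the proof. ∎

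### A.2 Proof of Lemma 8

Put $\varsigma^2=1+y\tilde R^2$. Given $\tilde R$, we have $W\sim\mathcal N(0,\varsigma^2)$. Given $(\tilde R,W)$, the variable $z$ is normal with mean $(1-\varsigma^{-2})W$ and variance $1-\varsigma^{-2}$. Note also that $\mathbb E\tilde R^2=1$ and $\mathbb E\tilde R^4\le\kappa$.

(i) Bayes' formula gives
$$\frac{\mathbb E(z\mid W=w)}w=\frac{\mathbb E\big[(1-\varsigma^{-2})\varsigma^{-1}e^{-w^2/(2\varsigma^2)}\big]}{\mathbb E\big[\varsigma^{-1}e^{-w^2/(2\varsigma^2)}\big]}.$$
Both $1-\varsigma^{-2}$ and the exponential factor increase with $\varsigma$. They are therefore nonnegatively correlated under the probability measure proportional to $\varsigma^{-1}dP$. Since $\mathbb E\varsigma^{-1}\le1$, the ratio is at least
$$\mathbb E\big[(1-\varsigma^{-2})\varsigma^{-1}\big]=y\,\mathbb E\big[\tilde R^2(1+y\tilde R^2)^{-3/2}\big]\ge(1+6\kappa)^{-3/2}.$$
The last step is Jensen's inequality under the probability measure $\tilde R^2dP$.

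(ii) Let $\bar S(t)=P(|W|>t)$. The variable $W$ has the law of $\sqrt{y/2}\,(\xi_1-\xi_2)+\eta$, and $\varsigma^2\ge\max(R_1^2/2,1)$. Hence
$$\max\{S(2t),P(|\eta|>2t)\}\le\bar S(t)\le2S(t/5)+P(|\eta|>t/5). \tag{24}$$
The normal tail also satisfies (4), with an absolute constant. It follows from (24) that
$$\bar S(\lambda t)\le c\lambda^{-4}\bar S(t),\qquad t\ge1/2, \tag{25}$$
for $\lambda\ge10$, and then for all $\lambda\ge1$ after enlarging $c$.

The density $f$ of $|W|$ is decreasing. By (25), there is a constant $\lambda_0$ with $\bar S(\lambda_0w)\le\bar S(w)/2$ for all $w\ge1/2$. Therefore $\bar S(w)\le2\lambda_0wf(w)$. Integrating the normal density conditionally on $\varsigma$, and using (25) again, we get
$$\mathbb E(\varsigma^2\mid W=\pm w)\,f(w)=\int_w^\infty tf(t)\,dt\le cw\bar S(w)\le cw^2f(w).$$
Finally, $1+\tilde R^2\le\varsigma^2$, and $\mathbb E(z^2\mid W)\le W^2+1\le5W^2$ when $|W|\ge1/2$.

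(iii) By (24), $2|W|$ is stochastically larger than $|\xi|$. Quantile coupling gives $2\max(t,1/2)\ge Q(1/B)$, where $B$ is the $j$th smallest of $L$ independent uniform variables. By (6),
$$Q(L/j)^2\le\{\kappa(1+LB/j)\}^{1/2}\,Q(1/B)^2.$$
Since $\mathbb EB=j/(L+1)$, Jensen's inequality gives $\mathbb E\,Q(1/B)^{-2}\le(2\kappa)^{1/2}Q(L/j)^{-2}$. ∎
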